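\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Sharp Separability Condition for Recovering Velocity and Diffusivity
from One Solution in Multiple Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the velocity and diffusivity of an advection-diffusion
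equation from one observed solution. In one dimension, Chen, Wu and Xiu proved
uniqueness for solutions that are nowhere a sum of two separable functions, and they
left higher dimensions open. We show that in dimension $d\ge2$, for every smooth
positive diffusivity and generic velocity, \emph{every} solution that is not a sum of
$d+1$ separable functions determines both fields. For an unknown diffusion tensor,
$d+1$ is replaced by $d(d+3)/2$. Both numbers are optimal, and no initial or boundary
condition is assumed. We then show that under homogeneous boundary conditions a scalar
diffusivity is determined, with no genericity assumption, by every solution that is not
a finite sum of separable functions. Examples show that the hypotheses cannot be
removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms now fit differential equations to measurements of their solutions, for
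instance by sparse regression \cite{BPK,Rudy}. Their output is meaningful only if the
data are compatible with just one equation in the model class. For spatially varying
coefficients in parabolic equations this question goes back at least to \cite{KN}.
Coefficients can be recovered from interior data under determinant conditions on the
solutions \cite{BU,MN}, and a drift can be recovered from sufficiently many generic
densities \cite{BY}. Identification from a single experiment, in particular with a
random input, is studied in \cite{HZZ,BHOT}.

Our starting point is the uniqueness theorem of Chen, Wu and Xiu \cite{CWX} for
$u_t+(\alpha u)_x-(\kappa u_x)_x=0$. They call $u$ weakly separable if
$u=f_1(t)g_1(x)+f_2(t)g_2(x)$, and prove that a solution which is not weakly separable
on any rectangle determines $\alpha(x)$ and $\kappa(x)$. Their proof integrates an
ordinary differential equation in $x$, and they leave the multi-dimensional problem
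open. Later progress has come largely from work on Fokker--Planck equations. Guan et
al.\ treat linear drifts with additive noise \cite{Guan1}, and gradient drifts with
constant scalar diffusivity \cite{Guan2}. Nguyen and Malysheva \cite{NM} give a
pointwise rank condition for the drift when the diffusion is known. The closest result
we know is that of Yu and Li \cite{YL}: for each sufficiently smooth, uniformly
elliptic equation on $\R^d$, a comeager set of initial densities determines the drift
and the diffusion matrix. That theorem does not say which solutions fail.

This paper makes three contributions. Let $P$ be the number of unknown scalar
functions, so that $P=d+1$ for a velocity and a scalar diffusivity, and $P=d(d+3)/2$
for a velocity and a diffusion tensor. Our main result, Theorem~\ref{thm:main}, states
that for every diffusivity and generic velocity, every solution that is not a sum of $P$
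separable functions determines all the unknowns. For $d=1$ one has $P=2$, so this is the
multi-dimensional counterpart of the condition in \cite{CWX}. In contrast to \cite{YL},
genericity is asked of the medium and not of the solution. Second, the number $P$ cannot
be lowered (Theorem~\ref{thm:low}), and for scalar diffusivity the condition is both
necessary and sufficient for local uniqueness (Corollary~\ref{cor:iff}). Third, under
homogeneous boundary conditions and for \emph{all} smooth coefficients, every solution
with infinitely many modes determines a scalar diffusivity, even when it does not
determine the velocity (Theorem~\ref{thm:kappa}).

The main proof compares dimensions of spaces of Taylor coefficients. This is a known way
to exclude solutions of overdetermined systems for generic coefficients; see Kruglikov
and Matveev \cite{KM}. The difficulty here is that the overdetermined system, which says
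that a Wronskian vanishes, always has solutions, namely those with few separable terms.
We show that at every other solution it has a nondegenerate linearization.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:analysis} proves the
main theorem and its converse. Boundary value problems are treated in
Section~\ref{sec:bvp}, and Section~\ref{sec:examples} contains the examples.

\section{Problem Setup}\label{sec:setup}

Let $D\subset\R^d$, $d\ge2$, be a bounded domain. A pair $\Gamma=(\alpha,K)$ is
\emph{admissible} if $\alpha$ is a vector field, $K$ is a field of symmetric positive
definite matrices, and both are $C^\infty$ on $\overline D$. We study
\begin{equation}\label{eq:pde}
\partial_tu=Lu,\qquad Lf:=\nabla\cdot\big(K(x)\nabla f-\alpha(x)f\big).
\end{equation}
A \emph{cylinder} is a nonempty set $J\times\Omega$, where $J$ is an open interval and
$\Omega\subseteq D$ is open and connected. Solutions on a cylinder are smooth by
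interior regularity, and $\partial_t^ju=L^ju$.

Prior knowledge of the diffusivity is described by a fixed linear space $\cS$ of
symmetric matrices, and we put
\[
P:=d+\dim\cS .
\]
The choice $\cS=\R I$, $K=\kappa I$ is the problem of \cite{CWX}. The choice
$\cS=\{0\}$ means that $K$ is known, and the space of all symmetric matrices gives an
unknown tensor.

\begin{definition}
A solution $u$ \emph{determines} $\Gamma$ on $J\times\Omega$ if zero is the only
$(\beta,\Xi)\in C^1(\Omega;\R^d\times\cS)$ for which $u$ also solves \eqref{eq:pde} with
coefficients $(\alpha+\beta,K+\Xi)$, that is, for which
\begin{equation}\label{eq:diff}
\nabla\cdot(\Xi\nabla u-\beta u)
=\Xi:\nabla^2u+(\nabla\cdot\Xi-\beta)\cdot\nabla u-(\nabla\cdot\beta)u=0
\quad\text{on }J\times\Omega .
\end{equation}
\end{definition}

The competing coefficients are thus only $C^1$, and need not be generic or elliptic.

\begin{definition}
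The \emph{rank} of $u$ on $J\times\Omega$ is the least $r\in\{0,1,\dots,\infty\}$ such
that $u=\sum_{i=1}^rf_i(t)g_i(x)$ there, with $r=\infty$ if no finite sum suffices.
Equivalently, it is the dimension of
$V=\operatorname{span}\{u(t,\cdot)|_\Omega:t\in J\}$.
\end{definition}

If the rank $r$ is finite, then $V$ contains each $\partial_tu(t,\cdot)$ and so is
invariant under $L$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\pi(L)V=0\quad\text{for a monic polynomial $\pi$ of degree $r$.}
\end{equation}

Fix a basis $S_1,\dots,S_{P-d}$ of $\cS$ and set
\[
\cD_0=1,\qquad \cD_i=\partial_{x_i}\quad(1\le i\le d),\qquad
\cD_{d+i}=S_i:\nabla^2\quad(1\le i\le P-d).
\]
We call $x$ \emph{informative} for $u$ on $J$ if the $P+1$ functions
$t\mapsto\cD_iu(t,x)$ are linearly independent on $J$. Such points form an open set.
The following observation is standard; compare \cite[Proposition 1]{YL}.

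\begin{lemma}\label{lem:inform}
If the informative points are dense in $\Omega$, then $u$ determines $\Gamma$ on
$J\times\omega$ for every subdomain $\omega\subseteq\Omega$.
\end{lemma}

\begin{proof}
At an informative point, \eqref{eq:diff} forces $\Xi=0$ and $\nabla\cdot\Xi-\beta=0$.
By continuity both hold on $\omega$, and hence $\beta=0$.
\end{proof}

We also use unique continuation for parabolic equations \cite{SS}: a solution of
\eqref{eq:pde} on a cylinder $J\times\Omega$ that vanishes on $J\times\omega$, with
$\omega\subseteq\Omega$ open and nonempty, vanishes on $J\times\Omega$. Throughout,
$\partial^\gamma$ denotes a spatial derivative, and $j^kf(x)$ is the list of derivatives
of $f$ of order at most $k$ at $x$.

\section{Uniqueness Analysis}\label{sec:analysis}

We first describe the solutions of rank greater than $P$ that have no informative
points. We then linearize two equations that they satisfy, and deduce that they do not
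exist for generic velocities. Solutions of rank at most $P$ are treated last. In this
section $\Gamma$ is always admissible.

\subsection{Degenerate solutions}

\begin{lemma}\label{lem:local}
Let $u$ be a solution of rank greater than $P$ on $J\times\Omega$. There is an open
interval $J'\subseteq J$ such that $u$ has rank greater than $P$ on every cylinder
contained in $J'\times\Omega$.
\end{lemma}

\begin{proof}
Let $V(t)=\operatorname{span}\{L^ju(t):j\ge0\}\subset C^\infty(\Omega)$. We have
$\dim V(t)\ge r$ exactly when $u(t),\dots,L^{r-1}u(t)$ are independent, and this is an
open condition on $t$.

Suppose that $r:=\sup_t\dim V(t)\le P$. Then $r\ge1$. Let $J_0$ be a component of the
open set where $\dim V(t)=r$, and let $t_0\in J_0$. On $J_0$ we have
$\partial_t^ru=\sum_{j<r}a_j(t)\partial_t^ju$, with $a_j$ smooth by Cramer's rule.
Solving this equation for each $x$ shows that $u(t)\in V(t_0)$. Therefore
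\[
u(t)=\exp\big((t-t_0)L|_{V(t_0)}\big)u(t_0)
\]
on $J_0$, and by continuity on its closure in $J$. The exponential is invertible and
commutes with $L$, so $V(t)=V(t_0)$ on this closure. Hence $J_0=J$ and $u$ has rank at
most $r$, a contradiction.

Thus $\dim V(t)>P$ on some open interval $J'$. Suppose $u$ had rank at most $P$ on
$J''\times\omega\subseteq J'\times\Omega$. With $\pi$ as in \eqref{eq:CH}, the solution
$\pi(\partial_t)u=\pi(L)u$ would vanish there, and hence on $J''\times\Omega$. This
would give $\dim V(t)\le P$ on $J''$.
\end{proof}

\begin{definition}
A solution is \emph{degenerate} on $J\times\Omega$ if no point of $\Omega$ is
informative on $J$, and its rank is greater than $P$ on every subcylinder.
\end{definition}

\begin{lemma}\label{lem:structure}
Let $u$ be degenerate on a cylinder. There are an integer $1\le\rho\le P$, a subcylinder
$\cU$, and operators with smooth coefficients
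\[
Q=\sum_{i=0}^\rho q_i(x)\cD_i,\qquad
\cC=\sum_{j=0}^\rho c_j(t,x)\partial_t^j,\qquad q_\rho=c_\rho=1,
\]
such that the following hold on $\cU$.
\begin{enumerate}
\item[(a)] The function $\mu:=\det(\partial_t^j\cD_iu)_{0\le i,j<\rho}$ has no zeros.
\item[(b)] $Qu=0$, and $\cC\cD_iu=0$ for $0\le i\le\rho$.
\item[(c)] For some $\gamma$ with $|\gamma|\le3$, the function $\cC\partial^\gamma u$
has no zeros.
\item[(d)] One of two alternatives holds.
\begin{enumerate}
\item[(A)] At no point is the principal symbol of $Q$ divisible by
$\zeta\cdot K(x)\zeta$.
\item[(B)] $\rho>d$ and $Q=\theta(x)\big(L+X(x)\cdot\nabla+\eta(x)\big)$, where
$\theta,X,\eta$ are smooth and $\theta,X$ have no zeros.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
The Wronskian in $t$ of $\cD_0u,\dots,\cD_Pu$ vanishes identically, while
$u\not\equiv0$. Let $\rho\ge1$ be the least index for which the Wronskian of
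$\cD_0u,\dots,\cD_\rho u$ vanishes identically. Then (a) holds on some product $\cU$ of
an interval and a ball.

Put $U=(\cD_0u,\dots,\cD_{\rho-1}u)$, and let $\cC y$ be the Wronskian of $(U,y)$
divided by $\mu$. For each $x$, the components of $U(\cdot,x)$ form a basis of the
kernel of $\cC$. By Cramer's rule,
\begin{equation}\label{eq:kernel}
y\text{ smooth and }\cC y=0\text{ on }\cU\quad\Longrightarrow\quad
y=a(x)\cdot U\text{ with $a$ smooth.}
\end{equation}
Taking $y=\cD_\rho u$ gives $Q$ and proves (b).

Suppose that $\cC\partial^\gamma u\equiv0$ for all $|\gamma|\le3$. Then
\eqref{eq:kernel} gives $\partial_{x_l}U=A_l(x)U$ with smooth matrices $A_l$.
Integrating along segments from the center $\bar x$ of the ball, we find
$U(t,x)=M(x)U(t,\bar x)$ for some matrix $M(x)$. Since $u$ is the first component of
$U$, it has rank at most $\rho\le P$ on $\cU$, which is excluded. So (c) holds after
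shrinking $\cU$.

If the condition in (A) holds at one point, it holds nearby, and we shrink $\cU$ again.
Otherwise $Q$ has order two, so $\rho>d$, and $Q$ has the form in (B) with $\theta$
nowhere zero. If $X\equiv0$, then $u_t=-\eta u$, so $u=e^{-\eta(x)t}g(x)$. For each $x$
the three functions $u,u_{x_1},u_{x_2}$ then lie in the span of $e^{-\eta t}$ and
$te^{-\eta t}$. This contradicts (a), because $\rho\ge3$. Hence (B) holds on a smaller
cylinder.
\end{proof}

\subsection{Linearization of the Wronskian}

We need an algebraic fact. Let $\lambda(\zeta)=\zeta_1^2+\dots+\zeta_d^2$. Since
$d\ge2$, this polynomial is irreducible, and hence prime, in $\R[\zeta]$. For a
homogeneous polynomial $R$ and a homogeneous polynomial $h$ of degree $n$, define
\[
\Phi_n[R,h](\zeta)=\sum_{|\gamma|\le n}
\frac{(-2)^{n-|\gamma|}\,(n-|\gamma|)!}{\gamma!}\,
\lambda^{|\gamma|}\,\partial^\gamma R(\zeta)\,\partial^\gamma h(\zeta).
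\]

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] If $\lambda$ divides neither $R$ nor $h$, it does not divide $\Phi_n[R,h]$.
\item[(ii)] Let $q$ be homogeneous of degree $s\in\{1,2\}$ and not divisible by
$\lambda$. Let $h\ne0$ be homogeneous of degree $n\le3$ with $q(\partial)h=0$. Then
$\Phi_n[(b\cdot\zeta)q,h]\ne0$ for some $b\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\Phi_n[R,h]\equiv(-2)^nn!\,Rh\pmod\lambda$.

For (ii), let $R=(b\cdot\zeta)q$ with $b\ne0$. By (i) we may assume $h=\lambda g$, where
$g\ne0$ has degree $n-2\le1$. Euler's identity gives
$\nabla R\cdot\nabla h\equiv2(s+1)Rg\pmod\lambda$, so
\[
\Phi_n[R,h]\equiv(-2)^n(n-1)!\,(n-s-1)\,\lambda Rg\pmod{\lambda^2}.
\]
This is nonzero unless $n=s+1$. The case $s=1$, $n=2$ does not occur, since then
$q(\partial)h=g\,q(\partial)\lambda\neq0$.

It remains to treat $s=2$, $n=3$, $g=e\cdot\zeta$. Write $\partial_e=e\cdot\nabla$. We
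have
\[
\Phi_3[R,h]=-48Rh+8\lambda\,\nabla R\cdot\nabla h
-\lambda^2\,\nabla^2R:\nabla^2h+\lambda^3\,\partial_e\Delta R,
\]
where
\[
\nabla R\cdot\nabla h=6gR+\lambda\,\partial_eR,\qquad
\nabla^2R:\nabla^2h=2g\,\Delta R+8\,\partial_eR .
\]
Hence $\Phi_3[R,h]=\lambda^2(\lambda\,\partial_e\Delta R-2g\,\Delta R)$. This is nonzero
whenever $\Delta R\ne0$, because $\lambda$ does not divide a product of two nonzero
linear forms. Writing $q=\zeta\cdot S\zeta$ with $S$ symmetric, we get
$\Delta R=2\zeta\cdot\big((\operatorname{tr}S)I+2S\big)b$. If this matrix were zero,
taking its trace would give $\operatorname{tr}S=0$ and then $S=0$. So $\Delta R\ne0$ for
some $b$.
\end{proof}

Next we construct approximate solutions of the linearized equation. Fix $b\in\R^d$ and
put
\[
m=2P+7 .
\]
For a solution $v$, define differential operators in $x$, with coefficients depending on
$(t,x)$, by
\begin{gather*}
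B_0[v]\psi=-\nabla\cdot(b\,v\psi),\qquad
B_{i+1}[v]=\partial_tB_i[v]-LB_i[v]+B_i[v]L,\\
W[v]=-\sum_{i=0}^{m-1}B_i[v]\,L^{m-1-i}.
\end{gather*}
Here $\partial_t$ acts on the coefficients. These operators are linear in $v$, and
$\partial_tW[v]=W[v_t]$. A commutator with $L$ raises the order by at most one, so
$B_i[v]$ has order at most $i+1$. Since $\partial_tB_i-LB_i=B_{i+1}-B_iL$, a telescoping
sum gives
\begin{equation}\label{eq:W}
W[v_t]-LW[v]=B_0[v]L^m-B_m[v].
\end{equation}
Thus $W[u]\psi$ is, up to an error of low order, a response of $u$ to the velocity
perturbation $bL^m\psi$. The following lemma shows that the Wronskian detects this
response.

\begin{lemma}\label{lem:order}
In the setting of Lemma~\ref{lem:structure}, $b$ can be chosen so that the operator
\[
T:=\sum_{j=0}^\rho c_j\,Q\,W[\partial_t^ju]
\]
has order at least $2m-3$ at some point of $\cU$.
\end{lemma}

\begin{proof}
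Take any point of $\cU$. After a translation and a linear change of $x$, we may assume
that it is $(0,0)$ and that $K(0)=I$. This preserves the form of $L$ and $B_0$, with $b$
transformed linearly.

\emph{Step 1: a scaling formula.} Let $w$ be a solution with
$w(0,x)=g(x)+O(|x|^{n+1})$, where $g$ is homogeneous of degree $n\le3$ and may be zero.
Let $A$ be an operator in $x$ of order at most $s$, whose part of order $s$ at the
origin is $a(\partial)$. We claim that
\begin{equation}\label{eq:scaling}
\lim_{\eps\to0}\eps^{2m-1+s-n}\big(AW[w]\,e^{\zeta\cdot x/\eps}\big)(0,0)
=\lambda^{m-1-n}\,\Phi_n[(b\cdot\zeta)a,\,g].
\end{equation}
Indeed, $\partial_t^j\partial^\gamma w(0,0)=\partial^\gamma L^jw(0,0)=0$ when
$2j+|\gamma|<n$. So $\eps^{-n}w(\eps^2t,\eps x)$ converges in $C^\infty_{\rm loc}$ to a
polynomial $H$ with $H(0,\cdot)=g$. In the rescaled variables the coefficients of
$\eps^2L$ and $\eps^sA$ converge in $C^\infty_{\rm loc}$ to those of $\Delta$ and
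$a(\partial)$. In particular $H_t=\Delta H$. Likewise $\eps^{2i+1-n}B_i[w]$ and
$\eps^{2m-1-n}W[w]$ converge to the operators $B_i^0$ and $W^0$ obtained by replacing
$(L,w)$ with $(\Delta,H)$.

The operation $B\mapsto\partial_tB-\Delta B+B\Delta$ commutes with composition, on
either side, with constant coefficient operators. It sends multiplication by a solution
$Y$ of the heat equation to $-2\nabla Y\cdot\nabla$. Consequently
\[
W^0e^{\zeta\cdot x}=b\cdot\nabla\sum_{i=0}^{m-1}\lambda^{m-1-i}\,
e^{\zeta\cdot x}(-2\zeta\cdot\nabla)^iH .
\]
With $R=(b\cdot\zeta)a$, Leibniz's rule reads
$R(\partial)(e^{\zeta\cdot x}\phi)(0)=\sum_\gamma\partial^\gamma R(\zeta)\,
\partial^\gamma\phi(0)/\gamma!$. For $\phi=(-2\zeta\cdot\nabla)^ig$, the derivative
$\partial^\gamma\phi(0)$ equals $(-2)^ii!\,\partial^\gamma g(\zeta)$ if $|\gamma|=n-i$,
and is zero otherwise. This proves \eqref{eq:scaling}.

\emph{Step 2: freezing $\cC$.} Put $v=\sum_jc_j(0,0)\partial_t^ju$. This is a solution,
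$Qv=0$, and
\[
(T\psi)(0,0)=(QW[v]\psi)(0,0)\quad\text{for every }\psi.
\]
By Lemma~\ref{lem:structure}(b) and (c), $v(0,x)=h(x)+O(|x|^{n+1})$, with $h\neq0$
homogeneous of degree $1\le n\le3$. In case (B) we have $n\ge2$, since $\rho>d$. Let
$s\in\{1,2\}$ be the order of $Q$ and $q$ its principal symbol at the origin. The lowest
order terms of $Qv=0$ give $q(\partial)h=0$.

The polynomial $\sigma(\zeta)=(Te^{\zeta\cdot x})(0,0)$ is the full symbol of $T$ at the
origin. It suffices to find $N\ge2m-3$ such that $\eps^N\sigma(\zeta/\eps)$ has a limit
that is not identically zero.

\emph{Step 3: case (A).} Take $N=2m-1+s-n\ge2m-3$. The limit is nonzero for a suitable
$b$, by \eqref{eq:scaling} with $(A,w)=(Q,v)$ and Lemma~\ref{lem:poly}(ii).

\emph{Step 4: case (B).} Take any $b\ne0$ and $N=2m-n$. By \eqref{eq:W},
\[
\theta^{-1}QW[v]=(X\cdot\nabla+\eta)W[v]+W[v_t]-B_0[v]L^m+B_m[v].
\]
The third term vanishes at the origin, because $v$ and $\nabla v$ do. The fourth has
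order at most $m+1<N$. Let $X_0=X(0)\neq0$. From $Qv=0$ we get
$v_t=-X\cdot\nabla v-\eta v$, so $v_t(0,x)=-X_0\cdot\nabla h+O(|x|^n)$. Applying
\eqref{eq:scaling} to the first two terms, we find that the limit is
\[
\theta(0)\,\lambda^{m-1-n}\Big(\Phi_n[(b\cdot\zeta)(X_0\cdot\zeta),\,h]
-\lambda\,\Phi_{n-1}[b\cdot\zeta,\,X_0\cdot\nabla h]\Big).
\]
Here $q=\theta(0)\lambda$, so $h$ is harmonic. A nonzero harmonic polynomial is not
divisible by $\lambda$. By Lemma~\ref{lem:poly}(i), the expression in parentheses is not
divisible by $\lambda$, and hence is nonzero.
\end{proof}

For a smooth function $f(x)$ and $1\le\rho\le P$, define
\begin{align*}
F_\rho(\alpha,K,f)&=\det(\cD_iL^jf)_{0\le i\le\rho,\ j\in\{0,\dots,\rho-1,\,\rho\}},\\
G_\rho(\alpha,K,f)&=\det(\cD_iL^jf)_{0\le i\le\rho,\ j\in\{0,\dots,\rho-1,\,\rho+1\}}.
\end{align*}
We write $\dot F,\dot G$ for their derivatives in a direction $(\dot\alpha,\dot f)$,
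with $K$ held fixed.

\begin{lemma}\label{lem:onto}
Let $u$ be degenerate on a cylinder. There are $1\le\rho\le P$ and a point $(t_0,x_0)$
of the cylinder such that, with $f=u(t_0,\cdot)$, the functions $F_\rho$ and $G_\rho$
vanish near $x_0$, and for every $l\ge0$ the linear map
\[
(\dot\alpha,\dot f)\longmapsto\big(j^l\dot F(x_0),\,j^l\dot G(x_0)\big),
\]
defined on smooth germs at $x_0$, is surjective.
\end{lemma}

\begin{proof}
Take $\rho,\cU,Q,\cC,b$ from Lemmas~\ref{lem:structure} and~\ref{lem:order}. Let
$\nu\ge2m-3$ be the largest order that $T$ has on $\cU$, and choose $(t_0,x_0)$ where it
is attained. We may assume $x_0=0$.

The operator $\cC'=\partial_t\circ\cC-c_{\rho-1}\cC=\sum_jc_j'\partial_t^j$ annihilates
$\cD_0u,\dots,\cD_\rho u$, and $c'_{\rho+1}=1$, $c'_\rho=0$. Moreover
\[
T':=\sum_jc_j'\,QW[\partial_t^ju]=\partial_tT-c_{\rho-1}T
\]
has order at most $\nu$. From now on all coefficients are evaluated at $t=t_0$.

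Both matrices defining $F_\rho$ and $G_\rho$ have the null vector $(q_i)$ on one side,
and have leading $\rho\times\rho$ minor $\mu\neq0$. So their determinants vanish and
their rank is $\rho$. Their null vectors on the other side are $(c_j)$ and
$(c_j')_{j\ne\rho}$. Their cofactor matrices are therefore $(\mu q_ic_j)$ and
$(\mu q_ic_j')$, and
\[
\dot F=\mu\sum_jc_j\,Qw_j,\qquad \dot G=\mu\sum_jc_j'\,Qw_j .
\]
Here $w_j$ is the derivative of $L^jf$, given by $w_0=\dot f$ and
$w_{j+1}=Lw_j-\nabla\cdot(\dot\alpha\,L^jf)$.

For smooth functions $\psi(x),\chi(x)$, choose
\[
\dot\alpha=b\,L^m\psi,\qquad \dot f=W[u]\psi+\chi .
\]
Then $w_{j+1}=Lw_j+B_0[\partial_t^ju]L^m\psi$. By \eqref{eq:W} and induction,
\[
w_j=W[\partial_t^ju]\psi+L^j\chi+E_j\psi,\qquad
E_0=0,\quad E_{j+1}=LE_j+B_m[\partial_t^ju].
\]
The order of $E_j$ is at most $m+2j-1$. For $j\le\rho+1$ the order of $QE_j$ is thus at
most $m+2P+3=2m-4<\nu$. It follows that
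\[
\dot F/\mu=(T+\cdots)\psi+(QL^\rho+\cdots)\chi,\qquad
\dot G/\mu=(T'+\cdots)\psi+(QL^{\rho+1}+\cdots)\chi .
\]
The omitted operators acting on $\psi$ have order less than $\nu$, and those acting on
$\chi$ have lower order than the one displayed beside them.

Let $\nu'$ be the order of $QL^{\rho+1}$. Take $\psi$ and $\chi$ to be homogeneous
polynomials of degrees $i+\nu$ and $i+\nu'$. Then
\[
\dot F=\tau_1(\partial)\psi+O(|x|^{i+1}),\qquad
\dot G=\tau_2(\partial)\psi+\tau_3(\partial)\chi+O(|x|^{i+1}),
\]
where $\tau_1,\tau_2,\tau_3$ are homogeneous of degrees $\nu,\nu,\nu'$, and
$\tau_1,\tau_3\ne0$. For a homogeneous $\tau\neq0$, the operator $\tau(\partial)$ maps
the homogeneous polynomials of degree $i+\deg\tau$ onto those of degree $i$. Indeed, its
adjoint for the inner product $\langle g,h\rangle=(g(\partial)h)(0)$ is multiplication
by $\tau$, which is injective. So we can prescribe the Taylor terms of degree $i$ of
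$(\dot F,\dot G)$ while those of lower degree vanish. Adding such choices for
$i=0,1,\dots,l$ in turn proves surjectivity.
\end{proof}

\subsection{Advection-diffusion equation with generic velocity}

Lemma~\ref{lem:onto} gives two independent equations for the single function $f$. This
is one too many, and it forces a restriction on $\alpha$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $P=d+\dim\cS$. There are an integer $k=k(d,P)$ and a set $\cG$ of
admissible pairs with the following properties.
\begin{enumerate}
\item[(i)] Let $\Gamma\in\cG$, and let $u$ be any solution of \eqref{eq:pde} of rank
greater than $P$ on a cylinder $J\times\Omega$. Then the informative points are dense in
$\Omega$, and $u$ determines $\Gamma$ on $J\times\omega$ for every subdomain
$\omega\subseteq\Omega$.
\item[(ii)] For every admissible $(\alpha,K)$ we have $(\alpha+p,K)\in\cG$ for Lebesgue
almost every polynomial vector field $p$ of degree at most $k$. For every $K$, the set
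$\{\alpha:(\alpha,K)\in\cG\}$ is a dense $G_\delta$ in $C^\infty(\overline D;\R^d)$.
\item[(iii)] Among the admissible pairs for which $K$ takes values in $\cS$, the set
$\cG$ contains a subset that is open in $C^k(\overline D)$ and dense in
$C^\infty(\overline D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N_l=\binom{l+d}{d}$ be the number of derivatives of order at most $l$. Put
$k=l+2P+4$. Since $N_k/N_l\to1$ as $l\to\infty$, we can fix $l$ with
\begin{equation}\label{eq:count}
2N_l>N_k+d .
\end{equation}
Let $\mathbb A$, $\mathbb K$, $\mathbb F$ be the vector spaces of $k$-jets of vector
fields, symmetric matrix fields and functions. Thus $\dim\mathbb A=dN_k$ and
$\dim\mathbb F=N_k$. There are polynomial maps
$\Psi_\rho:\mathbb A\times\mathbb K\times\mathbb F\to\R^{2N_l}$ with
\[
\big(j^lF_\rho(x),\,j^lG_\rho(x)\big)
=\Psi_\rho\big(j^k\alpha(x),\,j^kK(x),\,j^kf(x)\big).
\]
Let $Z_\rho$ be the set of zeros of $\Psi_\rho$ at which its differential in the
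variables $\mathbb A\times\mathbb F$ is surjective. Let $\cB$ be the projection of
$Z_1\cup\dots\cup Z_P$ to $\mathbb A\times\mathbb K$, and define
\[
\cG=\{\Gamma\text{ admissible}:\ j^k\Gamma(x)\notin\cB\text{ for all }x\in D\}.
\]

To prove (i), suppose that a ball $\omega\subseteq\Omega$ contains no informative point.
With $J'$ from Lemma~\ref{lem:local}, $u$ is degenerate on $J'\times\omega$.
Lemma~\ref{lem:onto} then gives $x_0\in\omega$ with $j^k\Gamma(x_0)\in\cB$, a
contradiction. The rest follows from Lemma~\ref{lem:inform}.

To prove (ii), consider the triples $(x,p,\phi)$, with $x\in D$ and $\phi\in\mathbb F$,
such that $\big(j^k(\alpha+p)(x),j^kK(x),\phi\big)\in Z_\rho$. For each $x$ the map
$p\mapsto j^kp(x)$ is an isomorphism onto $\mathbb A$. By the implicit function theorem
these triples form a smooth manifold, possibly empty, of dimension
\[
d+dN_k+N_k-2N_l<dN_k ,
\]
where we used \eqref{eq:count}. Its projection to the space of $p$, which has dimension
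$dN_k$, has measure zero. This proves the first claim, and density follows. Each
$Z_\rho$ is locally closed, so $\cB$ and $D$ are countable unions of compact sets
$\cB_i$ and $D_i$. For fixed $K$, the set of $\alpha$ such that $j^k\Gamma(D_i)$ meets
$\cB_j$ is closed. This gives the $G_\delta$ property.

To prove (iii), let $\mathbb K_\cS\subseteq\mathbb K$ be the space of jets of
$\cS$-valued fields. The set $Z_\rho$ meets
$\mathbb A\times\mathbb K_\cS\times\mathbb F$ in a semialgebraic submanifold of
codimension $2N_l$. Projections and closures of semialgebraic sets are semialgebraic and
have no larger dimension \cite[Chapter 2]{BCR}. Hence the closure $\cB'$ of
$\cB\cap(\mathbb A\times\mathbb K_\cS)$ is a finite union of manifolds of codimension at
least $2N_l-N_k>d$ in $\mathbb A\times\mathbb K_\cS$. The pairs for which
$j^k\Gamma(\overline D)$ misses $\cB'$ belong to $\cG$, and they form a $C^k$-open set
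by compactness. Now fix $\Gamma$. The $(\R^d\times\cS)$-valued polynomials $p$ of degree
at most $k$ for which $j^k(\Gamma+p)(\overline D)$ meets $\cB'$ form the image of
$\overline D\times\cB'$ under a smooth map. This image has measure zero, which proves
density.
\end{proof}

\subsection{Solutions of low rank}

We now turn to the converse, which needs no genericity. The use of adjoints in part (i)
is Gromov's device for underdetermined systems \cite[Section 2.3.8]{Gromov}.

\begin{theorem}\label{thm:low}
Let $u$ be a solution of rank $r\le P$ on $J\times\Omega$.
\begin{enumerate}
\item[(i)] If $r<P$, then \eqref{eq:diff} has a nonzero solution
$(\beta,\Xi)\in C_c^\infty(\Omega;\R^d\times\cS)$.
\item[(ii)] Let $r=P$, and assume that $\cS\subseteq\R I$ or that $\Gamma$ is real
analytic. Then $u$ fails to determine $\Gamma$ on $J\times\omega$ for some ball
$\omega\subseteq\Omega$.
\end{enumerate}
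In both cases $K+\Xi$ can be taken positive definite.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_r$ be a basis of the span of the snapshots. Then \eqref{eq:diff} is
equivalent to $\nabla\cdot(\Xi\nabla g_j-\beta g_j)=0$ for all $j$. We write this as
$\mathcal E(\beta,\Xi)=0$, where $\mathcal E$ is an $r\times P$ matrix of first order
operators. Stars denote formal adjoints.

For (i), we seek a nonzero row $M=\sum_{|\gamma|\le n}M_\gamma(x)\partial^\gamma$ of $P$
operators with $M\mathcal E^*=0$. At each $x$ this is a homogeneous linear algebraic
system of $rN_{n+1}$ equations in $PN_n$ unknowns, and its coefficients are smooth in
$x$. For large $n$ there are more unknowns than equations. Near a point where the system
has maximal rank, it therefore has a smooth nonzero solution. There $\mathcal EM^*=0$,
and we take $(\beta,\Xi)=M^*\psi$ for a test function $\psi$ with $M^*\psi\ne0$.

For (ii), the $P\times(P+1)$ matrix $(\cD_ig_j(x))$ has a smooth nowhere vanishing null
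vector near a point of maximal rank. This gives $Q=\sum q_i(x)\cD_i$ with $Qu=0$ on a
ball. If $\Gamma$ is analytic, so are the $g_j$, by \eqref{eq:CH} and elliptic
regularity, and we take $Q$ analytic. Shrink the ball so that a coefficient of highest
order has no zeros. If $Q$ has order zero, then $u=0$ there and we are done.

Otherwise $Q^*\varphi=0$ has a smooth solution $\varphi\not\equiv0$ on a smaller ball.
For order one, use characteristics. For order two and $\cS=\R I$, the operator is
elliptic, and we solve the Dirichlet problem with boundary value $1$ on a small ball. In
the analytic case, use the Cauchy--Kovalevskaya theorem. Write
$\varphi Q=\Xi:\nabla^2+Y\cdot\nabla+z$ and put $\beta=\nabla\cdot\Xi-Y$. The equation
$(\varphi Q)^*1=0$ says that $z=-\nabla\cdot\beta$. Thus $\varphi Qu=0$ is
\eqref{eq:diff}, and $(\beta,\Xi)\neq0$ because $\varphi Q\ne0$.

Finally, we may shrink the ball in (ii) and multiply $(\beta,\Xi)$ by a small constant
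to keep $K+\Xi$ positive definite.
\end{proof}

For the problem posed in \cite{CWX}, Theorems~\ref{thm:main} and~\ref{thm:low} together
give a characterization.

\begin{corollary}\label{cor:iff}
Let $d\ge2$ and $\cS=\R I$. For an open dense set of smooth pairs $(\alpha,\kappa)$ with
$\kappa>0$, the following holds for every solution of
$u_t+\nabla\cdot(\alpha u)-\nabla\cdot(\kappa\nabla u)=0$ on a cylinder
$J\times\Omega$. The solution determines $(\alpha,\kappa)$ on $J\times\omega$ for every
subdomain $\omega\subseteq\Omega$ if and only if it cannot be written on
$J\times\Omega$ as
\[
u(t,x)=f_1(t)g_1(x)+\dots+f_{d+1}(t)g_{d+1}(x).
\]
\end{corollary}

\begin{remark}
The number $P$ in Theorem~\ref{thm:main}(i) is optimal for every $\cS$. By part (ii) of
that theorem, $\cG$ contains analytic pairs. Solutions of rank exactly $P$ exist on any
ball: take $\sum_{j=1}^Pe^{z_jt}g_j(x)$, where the $z_j$ are distinct and large,
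$Lg_j=z_jg_j$, and $g_j=1$ on the boundary. Theorem~\ref{thm:low}(ii) applies to them.
\end{remark}

\section{Application to Boundary Value Problems}\label{sec:bvp}

Let $\partial D$ be smooth, with unit normal $\mathbf n$. We impose either $u=0$ or
$K\nabla u\cdot\mathbf n+\sigma u=0$ on $\partial D$, with $\sigma(x)$ smooth. The
second condition includes the no-flux condition. Then $L$ has compact resolvent and
generates an analytic semigroup on $L^2(D)$. For $u_0\in L^2(D)$, the solution
$u(t)=e^{tL}u_0$ is analytic in $t>0$ with values in each $C^j(\overline D)$. The
observer need not know $u_0$ or the boundary condition.

The \emph{number of modes} of $u_0$ is the least dimension of an $L$-invariant subspace
of the domain of $L$ that contains $u_0$. It is infinite if no finite dimensional such
subspace exists. It equals the rank of $u$ on $J\times D$, for every open interval
$J\subseteq(0,\infty)$. Indeed, the rank is clearly no larger. If the rank is finite,
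the span of the snapshots is invariant, contains $u(t)$ for all $t>0$ by analyticity,
and so contains $u_0$.

\subsection{Generic velocity}

\begin{corollary}\label{cor:bvp}
Let $\Gamma\in\cG$, and let $u_0$ have more than $P$ modes. This holds in particular if
$u_0$ is not smooth, or if $u_0\ne0$ vanishes on a nonempty open set. Then $u$
determines $\Gamma$ on every cylinder $J\times\omega\subseteq(0,\infty)\times D$.
Moreover, for almost every $(t_0,\dots,t_P)\in J^{P+1}$, the values of $u$ and $u_t$ on
$\omega$ at these $P+1$ times suffice.
\end{corollary}

\begin{proof}
If $u_0$ has finitely many modes, it is smooth and each $u(t)$ is a linear combination
of the $L^ju_0$. If it also vanishes on an open set, then so does $u(t)$ for all $t$,
and $u_0=0$ by unique continuation. This justifies the two special cases.

Uniqueness is Theorem~\ref{thm:main}(i). Choose a countable dense set of informative
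points $x_n$. Each determinant $\det(\cD_iu(t_j,x_n))_{0\le i,j\le P}$ is a nonzero
analytic function of $(t_0,\dots,t_P)$. For almost every choice of times, none of them
vanishes. The proof of Lemma~\ref{lem:inform} then needs \eqref{eq:diff} only at these
times.
\end{proof}

\subsection{Arbitrary velocity}

Here we use the observability inequality of Fursikov and Imanuvilov
\cite[Chapter 1]{FI}. For every $\tau>0$ and every nonempty open $\omega\subseteq D$,
there is a constant $C$ such that
\begin{equation}\label{eq:obs}
\norm{e^{\tau L}g}_{L^2(D)}^2\le C\int_0^\tau\norm{e^{tL}g}_{L^2(\omega)}^2\,dt
\qquad\text{for all }g\in L^2(D).
\end{equation}

\begin{theorem}\label{thm:kappa}
Let $(\alpha,\kappa I)$ be any admissible pair, and let $u_0$ have infinitely many
modes. Suppose that $u_t=\nabla\cdot(\tilde\kappa\nabla u-\tilde\alpha u)$ on a cylinder
$J\times\omega\subseteq(0,\infty)\times D$, where the scalar $\tilde\kappa$ and the
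vector field $\tilde\alpha$ are in $C^1(\omega)$. Then $\tilde\kappa=\kappa$ on
$\omega$.
\end{theorem}

\begin{proof}
Put $\xi=\tilde\kappa-\kappa$ and $\beta=\tilde\alpha-\alpha$, and suppose
$\xi(x_0)\ne0$. Let $\omega_s$ be the ball of radius $s$ about $x_0$. Choose $r$ such
that $\overline{\omega_{2r}}\subset\omega$ and $\xi$ has no zeros on
$\overline{\omega_{2r}}$.

The space $V=\operatorname{span}\{L^ju(t):t>0,\ j\ge0\}$ is invariant under $L$ and
$e^{tL}$. By analyticity in time, every $f\in V$ satisfies
\[
\nabla\cdot(\xi\nabla f-\beta f)=0\quad\text{in }\omega .
\]
On $\omega_{2r}$ this equation expresses $\Delta f$ through $f$ and $\nabla f$, so that
$|Lf|\le C(|f|+|\nabla f|)$. It is also uniformly elliptic there, and Caccioppoli's
inequality gives
\[
\norm{Lf}_{L^2(\omega_s)}\le\frac{C_0}{\delta}\norm{f}_{L^2(\omega_{s+\delta})},
\qquad r\le s<s+\delta\le2r,\quad f\in V.
\]
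We apply this $n$ times with $\delta=r/n$ and use $n^n\le e^nn!$. With $A=eC_0/r$ we
obtain
\[
\norm{L^nf}_{L^2(\omega_r)}\le n!\,A^n\norm{f}_{L^2(D)},\qquad f\in V,\quad n\ge0 .
\]

Let $\tau=1/(2A)$. Use \eqref{eq:obs} on $\omega_r$ with $g=L^nf$, and apply the last
bound to $e^{tL}f\in V$. This yields
\[
\norm{L^ne^{\tau L}f}_{L^2(D)}\le C_1\,n!\,A^n\norm{f}_{L^2(D)},
\]
with $C_1$ independent of $n$ and $f$. For $f\in V$, the function $t\mapsto Le^{tL}f$ is
analytic on a neighborhood of $[0,\infty)$. Its Taylor series at $\tau$ has radius at
least $1/A=2\tau$, so it represents the function at $t=0$. Hence
\[
\norm{Lf}_{L^2(D)}\le C_1\sum_{n\ge0}(n+1)A^{n+1}\tau^n\norm{f}_{L^2(D)}
=4C_1A\norm{f}_{L^2(D)},\qquad f\in V .
\]
Since $L$ has compact resolvent, the unit ball of $V$ is precompact in $L^2(D)$. So $V$
is finite dimensional and $u_0$ has finitely many modes, a contradiction.
\end{proof}

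\section{Examples}\label{sec:examples}

In both examples $D$ is the unit ball, $\cS=\R I$, $\kappa=1$, and $u=0$ on
$\partial D$.

\subsection{Example 1: Radial Solutions}

Let $\alpha=0$, and let $u_0\neq0$ be radial with compact support in $D$. Then $u$ is
radial, and it has infinite rank by the first paragraph of the proof of
Corollary~\ref{cor:bvp}. For every $\phi\in C_c^\infty(0,1)$, the field
\[
\beta=\phi(|x|)\,(-x_2,x_1,0,\dots,0)
\]
satisfies $\nabla\cdot(\beta u)=0$. This is the familiar rotational ambiguity; see
\cite{Guan1,NM}. It shows that for $d\ge2$, unlike $d=1$, no lower bound on the rank
gives uniqueness for all coefficients. So an exceptional set is unavoidable in
Theorem~\ref{thm:main}, and the velocity cannot be added to the conclusion of
Theorem~\ref{thm:kappa}.

\subsection{Example 2: Rigid Rotation}

Let $d=3$, $\alpha=(-x_2,x_1,0)$ and $N\ge1$. The spherical harmonics of degree $N$ give
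a Dirichlet eigenvalue $\Lambda>0$ and nonzero complex functions $\phi_1,\dots,\phi_N$
with
\[
\Delta\phi_j=-\Lambda\phi_j,\qquad \alpha\cdot\nabla\phi_j=\mathrm ij\,\phi_j,\qquad
\phi_j|_{\partial D}=0 .
\]
Then $u=\operatorname{Re}\sum_{j=1}^Ne^{-(\Lambda+\mathrm ij)t}\phi_j$ is a solution of
rank $2N$. For $\xi=\frac12\cos(\sqrt\Lambda\,x_1)$ we have
\[
\nabla\cdot(\xi\nabla u-u\nabla\xi)=\xi\Delta u-u\Delta\xi=0 .
\]
So $u$ solves the same initial-boundary value problem with velocity $\alpha+\nabla\xi$
and diffusivity $1+\xi>0$. Since $N$ is arbitrary, ``infinitely many modes'' in
Theorem~\ref{thm:kappa} cannot be replaced by any finite lower bound, even for this one
equation.

\section{Conclusion}

In dimension $d\ge2$ and for generic velocity, a solution can fail to determine $P$
unknown coefficient functions only if it is a sum of $P$ separable functions, and this
number is optimal. This extends the weak separability condition of \cite{CWX} to all
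dimensions and to diffusion tensors. With homogeneous boundary conditions, a scalar
diffusivity is determined for every velocity once infinitely many modes are present.

Our results assume that the true coefficients are smooth and elliptic, whereas the
one-dimensional theorem needs only $C^1$ coefficients. The set $\cG$ is defined by a
semialgebraic condition on finitely many derivatives of $\Gamma$, but we have no
practical test for it. We have not addressed nonlinear fluxes or stability under noise.

\end{document}
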